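# When Can Data Augmentation Amplify Label Noise? A Classification of Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of label noise can be measured by the distance between the risk minimizers for noisy and for clean labels. We ask which hypothesis classes guarantee that data augmentation (DA) never increases this distance. For regression and binary classification with canonical losses, we answer this for all closed classes that have an intercept and allow shrinkage, convex or not. The guarantee holds exactly for Lipschitz classes, where the metric may be asymmetric or infinite. Every other class has a worst-case amplification factor of at least 3. This gap is the first case of a sharp locality theorem: an irreducible constraint on $n$ inputs forces a factor of at least $2\lceil n/2\rceil-1$. We also compute the factor for every model with a free affine output layer. With three or more labels, even Lipschitz classes fail. Among sufficiently rich softmax models, only lookup tables have factor 1, and the next possible value is 2.

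## 1 Introduction

DA copies the label of an example to a transformed input, whether or not that label is correct. Experiments show that the choice of augmentation strongly affects learning from noisy labels (Pereira et al., 2022). To isolate this effect, Zheng and Teng (2026) introduced two *noise errors*. The first, $\varepsilon_\eta$, is the $L_1$ distance between the minimizers of the noisy and clean risks. The second, $\varepsilon_{\eta_{DA}}$, is the same distance when both risks are augmented. They sought conditions on a given learning problem that determine which is larger.

Both errors depend on clean labels, which the learner does not have. The learner does choose the hypothesis class. We therefore ask:

*For which hypothesis classes does $\varepsilon_{\eta_{DA}}\le\varepsilon_\eta$ always hold, and by how much must it fail for the others?*

An augmentation averages conditional label means, and averaging cannot increase an $L_1$ distance. However, the averaged means may leave the class, and fitting them again can spread a small error over many inputs. One might expect a continuum of behaviors, with some classes spreading errors only slightly. We show that there are no such classes.

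Our contributions are the following.

1. We classify the scalar classes that never amplify label noise, and show that the possible amplification factors are exactly $\{1\}\cup[3,\infty]$ (Theorem 5).
2. We prove that a factor below $2m+1$ forces a class to be determined by its restrictions to $2m$ inputs. The threshold is sharp for every $m$ (Theorem 7). For models with a free affine output layer, we find the exact factor (Theorem 8).
3. We give the corresponding classification for rich multiclass models, where the gap lies between 1 and 2 (Theorem 10).

## 2 Related Works

Zheng and Teng (2026) bound $|\varepsilon_\eta-\varepsilon_{\eta_{DA}}|$ and propose sufficient conditions for ordering the two errors. Their condition for $\varepsilon_{\eta_{DA}}\le\varepsilon_\eta$ requires two numbers in $[0,\upsilon]$ to differ by at least $2\upsilon$, so it cannot be met when $\upsilon>0$. Other analyses treat DA as orbit averaging (Chen et al., 2020) or as spectral regularization of linear models (Lin et al., 2024). These concern estimation error, whereas noise errors persist with unlimited data.

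The closest mathematical results concern $L_1$ contractions. Douglas (1965) and Ando (1966) characterized the linear contractive projections. For nonlinear maps, the link between order preservation and $L_1$ contraction is classical (Brezis and Strauss, 1973; Crandall and Tartar, 1980), and our Proposition 4 is an instance of it. Yang and Barber (2019) fix the isotonic cone and characterize the norms in which its projection contracts. We fix the norm and characterize the sets.

For subspaces, weighted projections are bounded uniformly in the weights by the condition number of Dikin, Stewart and Todd. This number is governed by circuits and by coordinate lifting maps; see Ekbatani et al. (2021). The linear case of Theorem 8 adapts that theory, and Lemma 12 is a nonlinear counterpart of its lifting bound. We also use the convex-analytic approach to Chebyshev sets; see Bauschke et al. (2009). To our knowledge, the gap and locality theorems for nonlinear classes, and the multiclass classification, are new.

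## 3 A Scalar Prediction Perspective

### 3.1 Setup

**Losses and Hypotheses.** Let $\mathcal X$ be any nonempty set. Fix $\Phi\in C^2(\mathbb R)$ with $\Phi''>0$, and put $\phi=\Phi'$ and $I=\phi(\mathbb R)$. Labels lie in a set whose convex hull contains $I$. A score function $f:\mathcal X\to\mathbb R$ predicts $h=\phi\circ f$ and incurs the canonical loss
$$\ell(f,(x,y))=\Phi(f(x))-yf(x).$$
This covers the squared, logistic and Poisson losses. For a class $\mathcal F$ of scores, put $\mathcal H=\{\phi\circ f:f\in\mathcal F\}$. For finite $S\subset\mathcal X$, let $\mathcal F_S\subset\mathbb R^S$ be the set of restrictions to $S$.

**Assumption 1.** *The class $\mathcal F$ is nonempty, and $\lambda f+c\in\mathcal F$ for all $f\in\mathcal F$, $\lambda\in[0,1]$ and constants $c$. Each $\mathcal F_S$ is closed.*

**Remarks:** (a) The first condition allows the output weights to shrink and leaves the bias free. The second ensures that minimizers exist. (b) Examples include linear models, kernel balls with an intercept, monotone functions and decision trees of bounded size. (c) The assumption is in force unless stated otherwise.

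**Data and Augmentation.** An *instance* consists of a finitely supported law of $(x,y,\tilde y)$ and a kernel $T$ with finitely supported rows. Here $y$ is the clean label, $\tilde y$ is the noisy label, and $x'\sim T(\cdot\mid x)$ is independent of both labels given $x$.

We require realizability before augmentation: $h^{*c}(x)=\mathbb E[y\mid x]$ and $h^*(x)=\mathbb E[\tilde y\mid x]$ agree with members of $\mathcal H$. They are then the clean and noisy risk minimizers. Every pair of members of $\mathcal H$ can arise in this way.

Let $h^{*c}_{DA}$ and $h^*_{DA}$ be risk minimizers in $\mathcal H$ for $(x',y)$ and $(x',\tilde y)$. The noise errors are
$$\varepsilon_\eta=\mathbb E|h^*(x)-h^{*c}(x)|,\qquad \varepsilon_{\eta_{DA}}=\mathbb E|h^*_{DA}(x')-h^{*c}_{DA}(x')|.$$
By Jensen's inequality, the augmented means $u=\mathbb E[\tilde y\mid x']$ and $u^c=\mathbb E[y\mid x']$ satisfy
$$\mathbb E|u-u^c|\le\varepsilon_\eta. \tag{1}$$

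**Definition 2 (Amplification Factor).** *$A(\mathcal F)$ is the least constant $A$ such that $\varepsilon_{\eta_{DA}}\le A\varepsilon_\eta$ for all instances and all choices of minimizers. It is $\infty$ if there is no such constant.*

**Remarks:** (a) The identity kernel gives $A(\mathcal F)\ge1$. (b) Our question is when equality holds.

### 3.2 A Warm-up Analysis

We first show that even an exact symmetry can amplify label noise. All proofs are in Appendix A.

**Proposition 3 (Square-Root Law).** *Let the loss be squared, let $\mathcal F$ be convex, and suppose $|h^*(x)-h^{*c}(x)|\le1$ almost surely. Then*
$$\varepsilon_{\eta_{DA}}\le\tfrac12\left(\varepsilon_\eta+\sqrt{\varepsilon_\eta}\right).$$
*For every value of $\varepsilon_\eta$ in $(0,1)$, equality is attained by affine regression on $\mathbb R^2$, with a random reflection that preserves the clean labels.*

**Remarks:** (a) A noise error of $0.01$ can become $0.055$. (b) In the example, a spare feature initially absorbs the wrong labels. The reflection makes that feature useless, and the error moves to a feature shared by all inputs.

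Some classes prevent this. We call $\mathcal F$ a *Lipschitz class* if there is $\rho:\mathcal X^2\to[0,\infty]$ such that, for every finite $S$,
$$\mathcal F_S=\{z\in\mathbb R^S: z_a-z_b\le\rho(a,b)\text{ for all }a,b\in S\}. \tag{2}$$
Ordinary Lipschitz balls have this form. Taking $\rho$ with values in $\{0,\infty\}$ gives all monotone functions on a partial order, all functions invariant under a group, or simply all functions.

**Proposition 4.** *For a Lipschitz class, $\varepsilon_{\eta_{DA}}\le\mathbb E|u-u^c|$. Hence $A(\mathcal F)=1$.*

**Remarks:** (a) The kernel need not respect $\rho$ or preserve labels. (b) For the logistic loss, the constraint is on logits and the error is measured in probabilities.

### 3.3 Analysis

Our main result is that no other class has this property, even approximately.

**Theorem 5 (One or at Least Three).** *If $\mathcal F$ is a Lipschitz class, then $A(\mathcal F)=1$. Otherwise, $A(\mathcal F)\ge3$. For each canonical loss, every value in $[3,\infty]$ occurs.*

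**Remarks:** (a) The classification is the same for all canonical losses. (b) A guarantee with factor $2.99$ implies one with factor 1. It also implies that every $\mathcal F_S$ is a convex polyhedron.

The gap comes from the number of inputs that a single constraint can involve.

**Definition 6 (Obstruction).** *An obstruction of size $n$ is a score assignment $z$ on a set $S$ of $n$ inputs such that $z\notin\mathcal F_S$, but $z|_{S\setminus\{k\}}\in\mathcal F_{S\setminus\{k\}}$ for every $k\in S$.*

**Theorem 7 (Locality).** *If $\mathcal F$ has an obstruction of size $n\ge2$, then*
$$A(\mathcal F)\ge2\lceil n/2\rceil-1.$$
*For every $n$, some class attains equality. In particular, if $A(\mathcal F)<2m+1$, then an assignment on a finite set is realized by $\mathcal F$ whenever all its restrictions to at most $2m$ inputs are.*

**Remarks:** (a) Interpolation capacity raises the lower bound. If a class fits all scores on every $n-1$ inputs, but not on every finite set, then it has an obstruction of size at least $n$.

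(b) Consider a ball of a strictly positive definite kernel, with an intercept, on an infinite domain. Modulo constants, $\mathcal F_S$ is an ellipsoid. Take a boundary point whose normal has no zero entry. Its proper restrictions are interior points, so a slight dilation is an obstruction of size $|S|$. Hence $A=\infty$.

When the output weights are unconstrained, the factor can be computed. A *circuit* is a nonzero finitely supported vector $\xi$, of minimal support, such that $\sum_x\xi_xf(x)=0$ for all $f\in\mathcal F$.

**Theorem 8 (Free Output Layer).** *Suppose $\lambda f\in\mathcal F$ for all $f\in\mathcal F$ and all real $\lambda$. If some $\mathcal F_S$ is not a linear space, then $A(\mathcal F)=\infty$. Otherwise,*
$$A(\mathcal F)=\max\left\{1,\ \sup_{\xi\text{ circuit}}\frac{\|\xi\|_1}{\min_{\xi_x\ne0}|\xi_x|}-1\right\}. \tag{3}$$

**Remarks:** (a) Decision trees on $\mathbb R$ with at most $k\ge2$ leaves have $A=\infty$, although each fixed partition has $A=1$. (b) Additive models on a $k\times k$ grid have $A=2k-1$, since their circuits are the cycles of $K_{k,k}$ with alternating signs. (c) The value (3) is approached by kernels that preserve the clean predictions.

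## 4 A Multiclass Perspective

### 4.1 Setup

**Losses and Hypotheses.** Let there be $K\ge3$ labels. Scores take values in $V=\{v\in\mathbb R^K:\sum_kv_k=0\}$, predictions are softmax probabilities, and the loss is cross-entropy. Noise errors use the $\ell_1$ distance between probability vectors. Assumption 1 and Definitions 2 and 6 carry over, with constants $c\in V$.

A *lookup table* is a class for which there is a partition of $\mathcal X$ such that each $\mathcal F_S$ consists of all assignments that are constant on its cells.

**Assumption 9 (Richness).** *For every $R>0$, there are $K+1$ inputs on which $\mathcal F$ realizes all assignments of scores of norm at most $R$.*

**Remarks:** (a) This holds for Lipschitz balls of positive radius on $\mathbb R^d$, and for affine models when $d\ge K$. (b) Some such condition is needed. Consider all predictors for which the relative probabilities of labels $2,\dots,K$ do not depend on the input. This class is not a lookup table. It is closed under averaging over inputs, so it has $A=1$ by (1).

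### 4.2 Analysis

In the scalar case, the discrepancy between two inputs has only one direction. With more labels it has several, and correcting one direction disturbs the others. As a result, the only harmless constraint is equality.

**Theorem 10 (One or at Least Two).** *Let $K\ge3$, and let Assumptions 1 and 9 hold. If $\mathcal F$ is a lookup table, then $A(\mathcal F)=1$. Otherwise, $A(\mathcal F)\ge2$, and the value 2 occurs for every $K$. An obstruction of size $n$ forces $A(\mathcal F)\ge n-1$.*

**Remarks:** (a) Lipschitz logits on $\mathbb R^d$ never amplify noise for two labels, but have factor at least 2 for three or more. (b) The class of all scores invariant under a group is a lookup table whose cells are the orbits.

## 5 Discussion

**(1) Realizability.** Without it, noise can be invisible before augmentation. Take the squared loss, two equally likely inputs, and the class $f(a)\le f(b)$. Clean means $(0,0)$ and noisy means $(1,-1)$ have the same fit, but swapping the inputs gives $\varepsilon_{\eta_{DA}}=1$. Our lower bounds do not use this effect.

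**(2) The Intercept.** The gap needs an intercept. On three inputs $a,b,k$, the class $f(k)=\theta f(a)$ has $A=\theta$ for every $\theta\ge1$. The upper bound follows as for (3), and the lower bound is Lemma 15 with $S=\{a,k\}$ and $f=\mathbf 1_b$.

**(3) Several Domains and Mixup.** Proposition 4 uses the augmentation only through (1). That inequality also holds for Mixup with an independent mixing weight. It holds for pooled realizable domains with different kernels if $\varepsilon_\eta$ is averaged over the domains. Scalar Lipschitz classes therefore keep their guarantee in both settings.

## 6 Conclusion

Whether DA can amplify label noise depends on the constraints that define the model. For scalar predictions, bounds on pairwise differences are harmless, and any other class has a factor of at least 3. For rich multiclass models, only equalities between predictions are harmless.

These results concern population minimizers of canonical losses, in the worst case over instances. They do not predict the effect of a particular augmentation on a particular dataset. They also do not measure the bias that DA introduces on clean data.

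## Appendix A. Lemmas & Proofs

We treat both settings together. In the scalar case, $V=\mathbb R$. In the multiclass case, $\Phi(v)=\log\sum_ke^{v_k}$ on $V$, and labels and predictions are centered by subtracting the uniform vector. In both cases, $\phi=\nabla\Phi$ is a $C^1$ diffeomorphism from $V$ onto an open convex set $I$.

Let $|\cdot|$ be the norm used for predictions and $|\cdot|_*$ its dual. For $v\in V^S$ and positive weights $w$, put
$$\|v\|_w=\sum_iw_i|v_i|,\qquad \|v\|_1=\sum_i|v_i|,\qquad \|v\|_\infty=\max_i|v_i|_*.$$
Unless stated otherwise, distances and balls refer to $\|\cdot\|_\infty$. We write $\mathbf 1_k$ for the indicator of input $k$. For scalar vectors, $\operatorname{osc}z=\max z-\min z$.

Given a finite $S$, put $C=\mathcal F_S$ and
$$B(f,z)=\Phi(f)-\Phi(z)-\langle\phi(z),f-z\rangle,\qquad \Pi_w(z)=\operatorname*{argmin}_{f\in C}\sum_iw_iB(f_i,z_i).$$
If $x'$ has law $w$ and the augmented mean is $\phi(z)$, then the fitted scores on $S$ are exactly $\Pi_w(z)$. The function $B(\cdot,z)$ is coercive, locally uniformly in $z$. Hence $\Pi_w$ has nonempty values, is locally bounded, and has a closed graph. It fixes each point of $C$. Let $D_f$ be the block diagonal matrix with blocks $w_i\nabla^2\Phi(f_i)$.

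In proving lower bounds, we may assume that $A=A(\mathcal F)$ is finite. We call $f^0\in C$ *stable* if it has a neighborhood $U$ in $V^S$ such that
$$\|\phi(f)-\phi(f')\|_w\le A\|\phi(z)-\phi(z')\|_w \tag{4}$$
for all $w$, all $z,z'\in U$, and all $f\in\Pi_w(z)$, $f'\in\Pi_w(z')$. In particular, $\Pi_w$ is then single-valued on $U$.

We use four standard facts in finite dimension.

- **(F1)** A convex function with a continuous selection of subgradients on an open set is differentiable there.
- **(F2)** A closed subset of a Euclidean space is convex if every point has a unique nearest point in it (the Bunt–Motzkin theorem).
- **(F3)** A sequence of closed sets that meet a fixed bounded set has a subsequence with a nonempty Painlevé–Kuratowski limit (Rockafellar and Wets, 1998, Chapter 4).
- **(F4)** At a point of a closed convex set, the directional derivative of the Euclidean projection is the projection onto the tangent cone (Zarantonello, 1971).

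### A.1 Lemmas

**Lemma 11 (Noise Injection).** *Let $O\subset I$ be open and convex. Suppose that, for each line through the origin of $V$, there are $g,g'\in\mathcal F$ and an input $b$ such that $d=\phi(g'(b))-\phi(g(b))$ spans the line and*
$$O\subset\operatorname{conv}\{\phi(g(a)):g(a)=g'(a)\}.$$
*Then (4) holds for all finite $S$ and all $w$ whenever $\phi(z),\phi(z')\in O^S$.*

**Proof.** Normalize $w$ to a probability vector, and put $u=\phi(z)$ and $u'=\phi(z')$. First suppose that $u'=u+td\mathbf 1_k$, where $t\in[0,1)$ is small enough that
$$v=\frac{u_k-t\phi(g(b))}{1-t}\in O.$$

We construct the joint law of $(x,x')$, which determines $T$. Draw $x'$ from $w$. Given $x'=i\ne k$, draw $x$ from finitely many points where $g=g'$, so that $\phi(g(x))$ has mean $u_i$. Given $x'=k$, take $x=b$ with probability $t$. Otherwise draw $x$ from such points so that the mean is $v$.

With clean score $g$ and noisy score $g'$, the augmented means are $u$ and $u'$. Moreover, $\varepsilon_\eta=w_kt|d|=\|u-u'\|_w$, so (4) holds.

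In general, move from $u$ to $u'$ one input at a time along straight segments. By compactness, each segment splits into finitely many steps of the above kind or their reverses. The step lengths sum to $\|u-u'\|_w$, so the triangle inequality gives (4). ∎

In the scalar case, call $t>0$ a *free width* if two distinct members $g,g'$ of $\mathcal F$ agree at inputs $a,a'$ with $g(a)-g(a')=t$. Adding a common constant to $g,g'$ and applying Lemma 11 gives:
$$f^0\in C\text{ is stable whenever some free width exceeds }\operatorname{osc}f^0. \tag{5}$$

**Lemma 12 (Lifting).** *Let $f^0$ be stable and $A'>A$. On some ball around $f^0$, every $\Pi_w$ is $A'$-Lipschitz for $\|\cdot\|_\infty$. Moreover, if $z$ is close enough to $f^0$ and $z|_{S\setminus\{k\}}\in\mathcal F_{S\setminus\{k\}}$, then there is $r\in V$ with*
$$z+r\mathbf 1_k\in C,\qquad |r|_*\le(A'+1)\operatorname{dist}(z,C).$$

**Proof.** Fix $w$ and use the coordinates $m_i=w_i\phi(z_i)$ on $U$. The fit $f=\Pi_w(z)$ is a subgradient at $m$ of the convex function
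$$G(m)=\sup_{g\in C}\sum_i\big(\langle m_i,g_i\rangle-w_i\Phi(g_i)\big).$$
By (4), $f$ is locally Lipschitz in $m$. By (F1), $f=\nabla G$, so its Jacobian $H$ exists and is symmetric almost everywhere.

Inequality (4) bounds the $\|\cdot\|_1$ operator norm of $D_fH$ by $A$. By duality, the $\|\cdot\|_\infty$ operator norm of $HD_f$ is at most $A$. The Jacobian of $z\mapsto f$ is
$$HD_z=(HD_f)(D_f^{-1}D_z),$$
and the weights cancel in the second factor.

Choose $\delta>0$, independent of $w$, so that the $\delta$-ball around $f^0$ lies in $U$ and this factor has norm at most $A'/A$ whenever $z$ and $f$ lie in that ball. Then $\Pi_w$ is locally $A'$-Lipschitz as long as both its argument and its value lie in the open ball.

Now move outward from $f^0=\Pi_w(f^0)$ along a radius. The bound $\|\Pi_w(z)-f^0\|_\infty\le A'\|z-f^0\|_\infty$ holds until the value first leaves the ball, so this cannot happen before radius $\delta/A'$. The first claim follows on the open ball of that radius.

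Let $\|z-f^0\|_\infty<\delta/(2A')$. A point of $C$ nearest to $z$ lies within $\delta/A'$ of $f^0$ and is fixed by $\Pi_w$. Hence
$$\|\Pi_w(z)-z\|_\infty\le(A'+1)\operatorname{dist}(z,C)\quad\text{for all }w. \tag{6}$$
Take $w_k=\tau$ and all other weights equal to 1. Some $q\in C$ agrees with $z$ outside $k$, so
$$\sum_{i\ne k}B(\Pi_w(z)_i,z_i)\le\tau B(q_k,z_k).$$
As $\tau\to0$, any limit point of $\Pi_w(z)$ lies in $C$, agrees with $z$ outside $k$, and satisfies the bound (6). ∎

**Lemma 13 (Convex Blow-ups).** *Let $f^0$ be stable, and suppose $z^j\to f^0$, $0<t_j\to0$ and $\operatorname{dist}(z^j,C)\le t_j$. If $(C-z^j)/t_j$ converges to $L$, then $L$ is convex. For every $w$, put $D=D_{f^0}$. The projection $\pi$ onto $L$ for the quadratic form $\langle v,Dv\rangle$ satisfies*
$$\|D(\pi(v)-\pi(v'))\|_1\le A\|D(v-v')\|_1. \tag{7}$$

**Proof.** Put $\pi_j(v)=(\Pi_w(z^j+t_jv)-z^j)/t_j$. By Lemma 12 and (6), these maps are uniformly Lipschitz on balls that exhaust $V^S$, and $\pi_j(0)$ is bounded. A subsequence therefore converges locally uniformly to a continuous map $\pi:V^S\to L$.

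Taylor's formula gives, locally uniformly in $a$ and $v$,
$$t_j^{-2}\sum_iw_iB(z^j_i+t_ja_i,\ z^j_i+t_jv_i)\longrightarrow\tfrac12\langle a-v,D(a-v)\rangle.$$
Every $a\in L$ is a limit of points of $(C-z^j)/t_j$. Hence $\pi(v)$ is a point of $L$ nearest to $v$ for this form.

For every such nearest point $a$, the vector $Da$ is a subgradient at $v$ of the convex function $v\mapsto\sup_{a'\in L}(\langle v,Da'\rangle-\frac12\langle a',Da'\rangle)$. By (F1), nearest points are unique, and by (F2), $L$ is convex. Dividing (4) by $t_j$ and passing to the limit gives (7). ∎

**Lemma 14 (Counting).** *If a stable point is a limit of obstructions on a set $S$ of size $n$, then $A\ge n-1$. In the scalar case, $A\ge2\lceil n/2\rceil-1$.*

**Proof.** Let $z^j$ be the obstructions, put $t_j=\operatorname{dist}(z^j,C)>0$, and fix $A'>A$. By (F3), pass to a subsequence along which $(C-z^j)/t_j$ converges to some $L$. This set is convex by Lemma 13. It is invariant under adding constants, and $\operatorname{dist}(0,L)\ge1$. By Lemma 12, it contains a point $r_k\mathbf 1_k$ with $|r_k|_*\le A'+1$ for every $k\in S$.

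The average of these $n$ points has norm at most $(A'+1)/n$. Thus $A'+1\ge n$.

In the scalar case, choose $l=\lceil n/2\rceil$ of the $r_k$ with the same sign. All entries of the average of these points lie in an interval of length $(A'+1)/l$. Subtracting its midpoint gives a point of $L$ of norm at most $(A'+1)/(2l)$. Thus $A'+1\ge2l$. Finally, let $A'\downarrow A$. ∎

**Lemma 15 (Leverage).** *In the scalar case, suppose $\mathcal F_S\subset\xi^\perp$, where $|S|\ge2$ and $\xi\in\mathbb R^S$ has no zero entry. Suppose $0,f\in\mathcal F$, with $f(a)=0$ and $f(b)=t\ne0$. Fix $k\in S$. Let $w_k=\tau$, and spread mass $1-\tau$ evenly over the rest of $S$. Let $g^\tau$ minimize $\sum_iw_iB(g_i,t\mathbf 1_k(i))$ over $\xi^\perp$. Then, as $\tau\to0$, we have $g^\tau\to0$ and*
$$\frac{w_i(\phi(g^\tau_i)-\phi(0))}{\tau(\phi(t)-\phi(0))}\longrightarrow-\frac{\xi_i}{\xi_k}\qquad(i\ne k). \tag{8}$$
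*If $g^\tau\in\mathcal F_S$ for all small $\tau$, then $A\ge\|\xi\|_1/|\xi_k|-1$.*

**Proof.** Comparison with $g=0$ gives $g^\tau_i\to0$ for $i\ne k$. The constraint then gives $g^\tau_k\to0$. By optimality, the vector with entries $w_i(\phi(g^\tau_i)-\phi(t\mathbf 1_k(i)))$ is a multiple of $\xi$. Its $k$-th entry is $-\tau(\phi(t)-\phi(0)+o(1))$, which proves (8).

Take clean score 0 and noisy score $f$. Let $x=b$ with probability $\tau$, and $x=a$ otherwise. The kernel sends $b$ to $k$, and sends $a$ to a uniform point of $S\setminus\{k\}$. Then $\varepsilon_\eta=\tau|\phi(t)-\phi(0)|$, and the augmented fits are $0$ and $g^\tau$. Summing absolute values in (8) gives the bound. ∎

### A.2 Proofs

**Proof of Proposition 3.** Put $v=u-u^c$ and $d=h^*_{DA}-h^{*c}_{DA}$. Projections onto convex sets are firmly nonexpansive, so $\mathbb Ed^2\le\mathbb E[dv]$. Equivalently, $\mathbb E(d-v/2)^2\le\mathbb Ev^2/4$. Since $\mathbb Ev^2\le\mathbb E|v|\le\varepsilon_\eta$, we obtain
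$$\mathbb E|d|\le\tfrac12\mathbb E|v|+\mathbb E|d-v/2|\le\tfrac12(\varepsilon_\eta+\sqrt{\varepsilon_\eta}).$$

For equality, fix $s\in(0,1)$. Let $x$ take the values
$$\left(\tfrac{1+s}2,1\right),\ \left(\tfrac s2,0\right),\ \left(-\tfrac s2,0\right)\quad\text{with probabilities}\quad s^2,\ \tfrac{1+s}2-s^2,\ \tfrac{1-s}2.$$
Let $y=x_1$ and $\tilde y=x_1+x_2$, so that $\varepsilon_\eta=s^2$. Let $T$ flip the sign of $x_2$ with probability $1/2$.

Direct computation gives $\mathbb Ex_1=\mathbb Ex_2=s^2$ and $\mathbb Ex_1^2=\mathbb E[x_1x_2]=s^2(1+s)/2$. Hence the residual $\tilde y-2x_1'=|x_2'|-x_1'$ is orthogonal to $1$, $x_1'$ and $x_2'$. The augmented fits are therefore $2x_1'$ and $x_1'$, and $\varepsilon_{\eta_{DA}}=\mathbb E|x_1|=(s^2+s)/2$. ∎

**Proof of Proposition 4.** Let $f,f^c$ be the fitted scores on the support $S$ of $x'$, and put $s=\operatorname{sign}(f-f^c)$. The set (2) is closed under maxima, minima and adding constants. For small $t>0$, it therefore contains the pointwise medians
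$$\operatorname{med}(f-t,f^c,f+t)=f-ts,\qquad \operatorname{med}(f^c-t,f,f^c+t)=f^c+ts.$$
Optimality gives $\mathbb E[(\phi(f)-u)s]\le0\le\mathbb E[(\phi(f^c)-u^c)s]$. Since $\phi$ is increasing,
$$\mathbb E|\phi(f)-\phi(f^c)|\le\mathbb E[(u-u^c)s]\le\mathbb E|u-u^c|.$$
Now apply (1). ∎

**Proof of Theorem 5.** We use Theorems 7 and 8, which are proved below. Proposition 4 handles Lipschitz classes. Conversely, suppose $A<3$, and put $\rho(a,b)=\sup_{f\in\mathcal F}(f(a)-f(b))$. By Assumption 1, the differences $f(a)-f(b)$ form a closed interval containing 0, and (2) holds for $|S|\le2$.

Suppose some $z$ satisfies the inequalities in (2) but is not in $\mathcal F_S$. A minimal subset on which $z$ is not realized gives an obstruction of size at least 3, contradicting Theorem 7. Hence $\mathcal F$ is a Lipschitz class.

Affine functions on $\{0,1,t\}$, with $t\ge2$, have the single circuit $(t-1,-t,1)$ up to scale. By (3), their factor is $2t-1$. Affine functions on $\mathbb R$ have all these circuits, so their factor is $\infty$. ∎

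**Proof of Theorem 7.** The case $n=2$ is trivial. Let $S$ carry an obstruction. Let $P$ be the set of vectors in $\mathbb R^S$ all of whose proper restrictions are realized by $\mathcal F$. Then $P$ is closed, contains $C$, and is preserved by $z\mapsto\lambda z+c$ for $\lambda\in[0,1]$. The obstructions on $S$ form the set $P\setminus C$.

*Step 1: $n\ge4$.* Take $z\in P\setminus C$, which is nonconstant. Choose inputs $a,a'$ where $z$ is largest and smallest, and two further inputs $k,l$. The set $C$ contains $z+r\mathbf 1_k$ and $z+r'\mathbf 1_l$ for some nonzero $r,r'$. These vectors are distinct and agree at $a,a'$. Hence $\operatorname{osc}z$ is a free width.

Let $\lambda_0<1$ be the largest $\lambda\in[0,1]$ with $\lambda z\in C$. The point $\lambda_0z$ is stable by (5). It is the limit of the obstructions $\lambda z$ as $\lambda\downarrow\lambda_0$, so Lemma 14 applies.

*Step 2: $n=3$.* Now $P$ is convex, because the restrictions to pairs are convex. Let $t_0$ be the infimum of $\operatorname{osc}$ on $P\setminus C$. By scaling and closedness,
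$$P\cap\{\operatorname{osc}\le t_0\}\subset C. \tag{9}$$
Take obstructions with minimum entry 0 and oscillations tending to $t_0$. A subsequence converges to a point of $C$ with oscillation $t_0$. If some free width exceeds $t_0$, then (5) and Lemma 14 give $A\ge3$. Assume from now on that none does.

We describe $C$ in the plane $\mathbb R^3/\mathbb R\mathbf 1$. For an ordered pair $(a,b)$, any two elements of $C$ with $z_a-z_b>t_0$ lie on the same ray. Otherwise, shrinking and shifting one of them would produce a free width above $t_0$. Thus $C\cap\{\operatorname{osc}>t_0\}$ lies in at most six rays.

This set is nonempty. Indeed, an obstruction has oscillation above $t_0$ by (9), and agrees with an element of $C$ at its two extreme entries. Choose $f\in C$ with $\operatorname{osc}f>t_0$, and put $p=(t_0/\operatorname{osc}f)f$. Let $W$ be the part of $C\cap\{\operatorname{osc}>t_0\}$ on the ray through $f$. Then $W$ is relatively open in $C$, and $W\cup\{p\}$ is closed. Hence every path in $C$ from $f$ to a point outside $W$ passes through $p$, modulo constants.

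*Case (a): some $g\in C$ lies outside $\operatorname{span}(\mathbf 1,f)$.* If $t_0>0$, shrink $g$ by a positive factor so that $\operatorname{osc}g\le t_0$. The segment $[p,f]$ lies in $C$ by Assumption 1. The segment $[p,g]$ lies in $C$ by (9) if $t_0>0$, and by Assumption 1 if $t_0=0$.

Put $z^s=(1-s)f+sg$ for $s\in[0,1]$, and take uniform weights $w$. Since $\operatorname{osc}z^s\le\max(\operatorname{osc}f,\operatorname{osc}g)$, the entries of $z^s$ lie between two values of a single member of $\mathcal F$. Mixing those two inputs gives an instance with $\tilde y=y$ and augmented mean $\phi(z^s)$. There $\varepsilon_\eta=0$, so finiteness of $A$ forces $\Pi_w(z^s)$ to be a single point.

It follows that $s\mapsto\Pi_w(z^s)$ is a continuous path in $C$ from $f$ to $g$. For some $s$ and $c$, its value is therefore $q=p+c\mathbf 1$. By optimality, $\zeta=\phi(z^s)-\phi(q)$ satisfies
$$\langle\zeta,\mathbf 1\rangle=0,\qquad\langle\zeta,f-p\rangle\le0,\qquad\langle\zeta,g-p\rangle\le0.$$
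Hence $\langle\phi(z^s)-\phi(q),z^s-q\rangle\le0$, and so $z^s=q$. If $s=0$, this contradicts $\operatorname{osc}f>t_0$. If $s>0$, it puts $g$ in $\operatorname{span}(\mathbf 1,f)$. This case is therefore impossible.

*Case (b): $C\subset\operatorname{span}(\mathbf 1,f)$.* If $f_i=f_j$ for some $i\ne j$, then every $z\in P$ has $z_i=z_j$. An element of $C$ that agrees with $z$ outside $i$ then equals $z$, so there is no obstruction.

We may therefore relabel and shift so that $0=f_1<f_2<f_3$. We may also assume $f_3\ge2f_2$. Indeed, replacing $(\Phi(t),y,\mathcal F)$ by $(\Phi(-t),-y,-\mathcal F)$ preserves $A$ and exchanges the two gaps of $f$.

Apply Lemma 15 with $\xi=(f_3-f_2,-f_3,f_2)$, $a=1$ and $b=k=3$. By (8), $g^\tau_1<0<g^\tau_2$ for small $\tau$. Since $g^\tau\to0$, we have $g^\tau=\alpha\mathbf 1+\beta f$ with $0<\beta<1$, so $g^\tau\in C$. Hence $A\ge2f_3/f_2-1\ge3$.

*Step 3: sharpness.* Let $\xi$ have $\lceil n/2\rceil$ entries equal to 1 and $\lfloor n/2\rfloor$ entries equal to $-\lceil n/2\rceil/\lfloor n/2\rfloor$. For $\mathcal F=\xi^\perp$, every vector outside the class is an obstruction of size $n$. Formula (3) gives $A=2\lceil n/2\rceil-1$. ∎

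**Proof of Theorem 8.** Suppose $C=\mathcal F_S$ is not linear and $A<\infty$. Then $C$ contains nonconstant $f,g$ that are not proportional modulo constants.

Some pair of inputs is separated by both $f$ and $g$. To see this, take $a,b$ with $f_a\ne f_b$. If $g_a=g_b$, choose $k$ with $g_k\ne g_a$; then one of $(a,k)$ and $(b,k)$ works. An affine change of $g$ makes it agree with $f$ on this pair, so a free width exists.

By (5), the point 0 is stable. Since $C/t=C$ for $t>0$, Lemma 13 shows that $C$ is convex. A symmetric convex cone is linear, which is a contradiction.

Now let every $\mathcal F_S$ be linear, and let $\kappa$ be the right side of (3). Circuits of size 2 contribute the value 1. For a larger circuit $\xi$ with support $S$, we have $\mathcal F_S=\xi^\perp$, which contains nonconstant vectors. Lemma 15, applied at an entry of smallest modulus, gives $A\ge\kappa$.

For the upper bound, let $w$ be the law of $x'$, with support $S$, and let the columns of $X$ be a basis of $\mathcal F_S$. Differentiating the normal equations shows that the map $(w_iu_i)\mapsto(w_i\phi(f_i))$ has Jacobian $DX(X^\top DX)^{-1}X^\top$, where $D=D_f$. We use Jacobi's formula for weighted least squares (see Ben-Tal and Teboulle, 1990):
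$$(X^\top DX)^{-1}X^\top Dv=\sum_J\theta_JX_J^{-1}v_J.$$
Here $J$ ranges over the row sets with $X_J$ invertible, and $\theta_J\propto\det(D_J)\det(X_J)^2$ are probabilities.

The transposed Jacobian is thus an average of the interpolation maps $v\mapsto XX_J^{-1}v_J$. Row $k$ of such a map is a coordinate vector if $k\in J$. Otherwise its entries are $-\xi_i/\xi_k$ for $i\in J$, where $\xi$ is the circuit supported in $J\cup\{k\}$. Every row therefore has $\ell_1$ norm at most $\kappa$, so the Jacobian has $\ell_1$ operator norm at most $\kappa$. Integrating from $u^c$ to $u$ and applying (1) gives $A\le\kappa$. ∎

**Proof of Theorem 10.** For a lookup table, the fit is the conditional mean given the cell of $x'$. Hence $A=1$ by Jensen's inequality.

*Step 1: large obstructions.* Every $f^0\in\mathcal F_S$ is stable. Indeed, choose $K$ points of $I$ whose convex hull contains all $\phi(f^0_i)$ in its interior. Assumption 9 lets two hypotheses take these values at $K$ inputs while their predictions differ in any prescribed direction at one more input. Thus Lemma 11 applies.

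For an obstruction $z$ of size $n$, the last point of $C$ on $[0,z]$ is a limit of obstructions. Lemma 14 gives $A\ge n-1$.

*Step 2: pairs.* Let $S=\{a,b\}$ and $M=\{f(a)-f(b):f\in\mathcal F\}$. This set is closed and star-shaped about 0, and $C=\{z:z_a-z_b\in M\}$. We show that $A\ge2$ unless $M=\{0\}$ or $M=V$.

Suppose $M$ is neither. Let $\beta\in M$ be a Euclidean nearest point to some point outside $M$. By (F3), $(M-\beta)/t_j$ converges to a set $M'$ for some $t_j\downarrow0$. By the choice of $\beta$, the set $M'$ lies in a half-space. It contains a ray, because $M$ contains a nontrivial segment ending at $\beta$.

Apply Lemma 13 with $z^j=f^0=(\beta+c,c)$. The set $L=\{v:v_a-v_b\in M'\}$ is convex and does not depend on $c$. It satisfies (7) for all $w$ and all $c\in V$.

If $M'$ has empty interior, choose a point of its relative interior and let $N=(\operatorname{span}M')^\perp$ within $V$. Otherwise, choose a boundary point with a unique supporting hyperplane, and let $N$ be its normal line. In both cases,
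$$1\le\dim N\le K-2.$$
Let $Q$ be the $D$-orthogonal projection onto $\{v:v_a-v_b\in N^\perp\}$. By (7) and (F4),
$$\|DQv\|_1\le A\|Dv\|_1\quad\text{for all }v.$$
In the boundary case, this follows by using whichever of $v$ and $-v$ does not point into the open tangent half-space.

Take $Dv=(\delta,0)$ with $\delta\in V$. Then $DQv=(\delta-\zeta,\zeta)$, where $\zeta\in N$ minimizes
$$\langle\delta-\zeta,D_a^{-1}(\delta-\zeta)\rangle+\langle\zeta,D_b^{-1}\zeta\rangle,$$
and $D_a,D_b$ are the two blocks of $D$. Set $w_a=1$ and let $w_b\to\infty$. On $V$, the inverse Hessian of $\Phi$ at $\beta+c$ has quadratic form $\sum_k\delta_k^2/p_k$, where $p=\operatorname{softmax}(\beta+c)$. Since $c$ is arbitrary, every positive probability vector $p$ satisfies
$$|\delta-\zeta|+|\zeta|\le A|\delta|,\qquad \zeta=\operatorname*{argmin}_{\zeta'\in N}\sum_k\frac{(\delta_k-\zeta'_k)^2}{p_k}. \tag{10}$$

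Choose a nonzero $\xi\in N$ of minimal support. Scale it so that a nonzero entry of smallest modulus is $\xi_i=1$. The vectors of $N$ that vanish wherever $\xi$ does are the multiples of $\xi$. We can therefore form a set $J$, consisting of $i$ and $\dim N-1$ zero positions of $\xi$, such that restriction $N\to\mathbb R^J$ is bijective.

At least two labels lie outside $J$. Choose $j\notin J$ with $\xi\ne e_i-e_j$, and put $\delta=e_i-e_j$. Let $p_k\to0$ for $k\in J$, keeping the other probabilities bounded below. Since $\xi$ agrees with $\delta$ on $J$, the minimum in (10) stays bounded. Hence $\zeta|_J\to\xi|_J$, and so $\zeta\to\xi$. We conclude that
$$2A\ge|\delta-\xi|+|\xi|.$$

If $\xi$ has two nonzero entries, then $\xi=e_i-e_l$ with $l\ne j$, and the right side equals 4. Otherwise, two of its nonzero entries have the same sign. Both have modulus at least 1 and all entries sum to zero, so $|\xi|\ge4$. In either case, $A\ge2$.

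*Step 3: classification.* Suppose $A<2$. By Step 2, each pair of inputs either always receives equal scores or is unconstrained. The first relation is an equivalence relation. By Step 1, there is no obstruction of size at least 3. Hence every assignment that is constant on equivalence classes is realized, and $\mathcal F$ is a lookup table.

*Step 4: sharpness.* Take $K+1$ unconstrained inputs and two further inputs $a,b$. Require only that the relative probabilities of labels $2,\dots,K$ agree at $a$ and $b$. This class of scores is linear and rich, contains the constants, and is not a lookup table.

For $x\in\{a,b\}$, let $m_{xk}$ be the augmented joint probability of input $x$ and label $k$. Put $r_x=\sum_{k\ge2}m_{xk}$ and $\sigma=r_a+r_b$, and put $s_k=m_{ak}+m_{bk}$ for $k\ge2$. The fitted joint probabilities are $m_{x1}$ for label 1 and $r_xs_k/\sigma$ for labels $k\ge2$. Write $\hat r=r/\sigma$ and $\hat s=s/\sigma$.

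Moving mass at $x$ from label $l\ge2$ to label $k\ge2$ changes the fit at rate $\hat r\otimes(e_k-e_l)$, which has $\ell_1$ norm 2. Moving it from label 1 to label $k$ changes the fit at rate
$$-\mathbf 1_x\otimes e_1+\mathbf 1_x\otimes\hat s+\hat r\otimes e_k-\hat r\otimes\hat s,$$
which has $\ell_1$ norm at most 4.

Every perturbation that preserves the law of $x'$ decomposes into such moves and their reverses, with additive $\ell_1$ norms. A unit move has norm 2, and the fit at the other inputs is exact. The fit is therefore 2-Lipschitz in $\ell_1$. By (1), $A\le2$, and Step 3 gives equality. ∎
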